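# The Computational Cost of Recovering Overlapping Clusters from Pairwise Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ elements belongs to $\Delta$ out of $k$ clusters, and an oracle reports how many clusters two given elements share. About $nk$ queries reveal all pairwise responses, but the responses must still be turned into clusters. Huleihel, Mazumdar, Médard and Pal do this by searching through $\binom{k}{\Delta}^k$ candidates. We show that, for arbitrary clusterings, the exponent of such a search is essentially optimal at every scale of $\Delta$. We give a deterministic reduction that encodes any 3-CNF formula with $\Omega(k\Delta/\log^6k)$ clauses in a single instance. Under the Satisfiability Hypothesis, finding a clustering consistent with the oracle therefore takes time $2^{(k\Delta)^{1-o(1)}}$, and is superpolynomial in $n$ even when $k\le\log n$. Earlier lower bounds had an exponent at most linear in $k$. The main tool is a fixed zero pattern with a nearly optimal number of columns, whose signings realize every even symmetric matrix of small norm exactly, as a matrix of inner products.

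## 1 Introduction

Asking people to compare two items is a cheap way to organize unlabeled data, and the number of comparisons needed is well understood for disjoint clusters [1]. In that case the answers also display the clusters: two elements go together exactly when the oracle says so. Huleihel, Mazumdar, Médard and Pal [2] extended the model to overlapping clusters, where this is no longer true.

To see the difficulty, take three films, each carrying two genres, and suppose that any two of them share one genre. The table of shared genres is
$$\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.$$
The films could be {`Crime, Drama`}, {`Crime, Horror`} and {`Crime, Comedy`}. The third could equally well be {`Drama, Horror`}. In a large data set, many such local choices have to be made consistently.

Formally, the learner sees the similarity matrix $\mathbf A\mathbf A^T$ and needs a binary factor $\mathbf A$. The algorithm `Factorization1` of [2] guesses the memberships of $k$ elements and solves for the rest. It examines up to $\binom k\Delta^k$ guesses, which is quasi-polynomial in $n$ in the regime $k=O(\log n)$ emphasized there. How much of this search can be avoided?

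### 1.1 Main Results and Techniques

In the worst case, very little of it can. Theorem 1 shows that factoring a similarity matrix with $k$ clusters and $\Delta$ memberships per element is at least as hard as 3-SAT with $k\Delta/\mathrm{polylog}\,k$ clauses. This holds for all $\Delta$ between an absolute constant and $k/3$, and the reduction is unconditional. If 3-SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$, then the optimal running time is $2^{(k\Delta)^{1\pm o(1)}}\mathrm{poly}(n)$.

The theorem also limits the second approach in [2], which relies on every cluster having a private element. The full lower bound already holds when every cluster has an element that lies in at most *two* clusters.

To reach the exponent $k\Delta$, each of about $k$ elements must store about $\Delta$ bits of a satisfying assignment. The obstacle is that the reduction has to announce *every* entry of $\mathbf A\mathbf A^T$. Two elements that store bits in the same clusters have an inner product that depends on the unknown assignment. Correcting each pair separately takes quadratically many new clusters, which cancels the gain.

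Theorem 2 removes this obstacle. It corrects all $\binom t2$ inner products in a group of $t$ elements simultaneously and exactly, using $O(t\log^2t)$ shared clusters, provided the errors form a matrix of nearly linear operator norm. We obtain this norm bound by storing every bit as a product of two random signs.

### 1.2 Related Work

Chvátal [3] proved that recognizing the Gram matrices of binary matrices is NP-complete. Polynomial-time algorithms are known for random sparse factors [4] and under a strong independence condition [5].

The closest work on the worst case is by Feldmann, Issac and Rai [6], who build on an algorithm for biclique partition [7]. They study Weighted Edge Clique Partition, which is our problem with the diagonal unspecified. For entries at most $w$, their running time has an exponent of about $k^{3/2}w^{1/2}$, and hence about $k^2$ in general. The lower bound they record, for $w=1$, has an exponent linear in $k$. We know of no earlier superlinear exponent for any $w$.

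Theorem 2 is related to the Fourier-analytic study of partial Hadamard matrices [8, 9]. Those papers count sign matrices with $t$ orthogonal rows, and need at least about $t^3$ columns. We prove only existence, but for all small targets and with nearly linearly many columns.

Several ingredients are borrowed. Routing a formula through a Beneš network [10] is familiar from short probabilistically checkable proofs [11]. Arranging variables in a square that is checked by rows and columns is a standard route to quadratic exponents; see [12] for a recent example. Lemma 4 uses Krivine's sine transform [13]. The recursion in Lemma 5 comes from coin weighing [14] and integer wavelet transforms [15]. Pushing an error into smaller and smaller sets follows the idea of iterative absorption [16].

### 1.3 Organization

Section 2 sets up the problem and the hardness assumption. Section 3 states the results and explains the ideas behind them. The appendices prove Theorem 2, Theorem 1 and Corollary 2, in that order.

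## 2 Model and Learning Problem

### 2.1 Oracle and Worst-Case Model

A clustering is a matrix $\mathbf A\in\{0,1\}^{n\times k}$ whose row $\mathbf A_x$ lists the clusters of element $x$. Every row has weight between $1$ and $\Delta$. As in [2], $T_k(\Delta)$ denotes the binary vectors of length $k$ and weight exactly $\Delta$.

We use the direct oracle, which is the most informative one in [2]. On a query $(x,y)\in[n]^2$ it returns the entry $\mathbf G_{xy}$ of $\mathbf G=\mathbf A\mathbf A^T$. A *factorization* of $\mathbf G$ is any $\mathbf B\in\{0,1\}^{n\times k}$ with $\mathbf B\mathbf B^T=\mathbf G$. The learner knows $k$ and $\Delta$, and succeeds if it outputs any factorization.

Logarithms are to base 2, $\|\cdot\|$ is the operator norm, and all implied constants are absolute. We write $E^\circ$ for a square matrix $E$ with its diagonal set to zero, so that $\|E^\circ\|\le2\|E\|$. A matrix is *even* if all its entries are even integers.

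### 2.2 Hardness Assumption

To convert our reduction into a bound on running time, we use the hypothesis of Stearns and Hunt [17].

**Satisfiability Hypothesis (SH).** *There is no $\varepsilon>0$ for which satisfiability of 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^{1-\varepsilon})}$.*

We do not use the stronger Exponential Time Hypothesis, whose refutation was recently announced [18, 19]. A running time of $2^{o(M)}$ does not by itself contradict SH; see [20] for a discussion. For randomized learners, SH should be assumed against randomized algorithms.

## 3 Algorithms and Lower Bounds

### 3.1 Exhaustive Search

We begin with the benchmark. It combines `FindSimilarity` and `Factorization1` of [2] with standard pivoting, which removes their assumption that $\mathbf A$ has rank $k$. We claim no novelty for it.

**Proposition 1.** *A factorization can be found with $n(k+1)$ queries in time $2^{O(k\Delta\log(2k/\Delta))}\mathrm{poly}(n)$.*

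*Proof.* Query the diagonal and set $\mathcal S=\emptyset$. While some $x$ satisfies $\mathbf G_{xx}>\mathbf G_{x\mathcal S}\mathbf G_{\mathcal S\mathcal S}^{-1}\mathbf G_{\mathcal Sx}$, add $x$ to $\mathcal S$ and query its whole row. The difference between the two sides is the squared distance from $\mathbf A_x$ to the row span of $\mathbf A_{\mathcal S}$. Hence the loop stops with $|\mathcal S|\le k$.

Put $\Lambda=\mathbf G_{[n]\mathcal S}\mathbf G_{\mathcal S\mathcal S}^{-1}$. Then $\mathbf A=\Lambda\mathbf A_{\mathcal S}$, so $\mathbf G=\Lambda\mathbf G_{\mathcal S\mathcal S}\Lambda^T$ is known. Try the at most $(ek/\Delta)^{k\Delta}$ candidates for $\mathbf A_{\mathcal S}$, multiplying each by $\Lambda$ and testing the result. ∎

### 3.2 Computational Lower Bounds

Our main result is the following.

**Theorem 1.** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$ and $k\ge3\Delta$, and let $\varphi$ be a 3-CNF formula with at most*
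$$c\,\frac{k\Delta}{\log^6k}$$
*clauses. In deterministic time $\mathrm{poly}(k)$, one can construct a symmetric nonnegative integer matrix $\mathbf G$ of order $O(k)$ that has a factorization with $k$ columns if and only if $\varphi$ is satisfiable. One may further require either of the following.*

*(a) Every diagonal entry equals $\Delta$.*

*(b) Every diagonal entry is between $1$ and $\Delta$, and in every factorization each cluster contains an element that belongs to at most two clusters.*

The idea is to split the elements into groups of size $t\approx\Delta/\log^3k$, placed at the nodes of a bounded-degree graph. Two elements in adjacent groups share one Boolean variable, and their inner product forces them to agree on its value. Each element is responsible for a few clauses per variable that it holds. The elements of a group keep their variables in the same clusters, so a group handles about $t^2$ variables with about $t$ clusters. Section 3.3 deals with the unknown inner products inside a group.

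**Corollary 2.** *Assume SH and fix $\varepsilon\in(0,1)$.*

1. *Let $\Delta=\Delta(k)$ be computable in time $\mathrm{poly}(k)$, with $\Delta_0\le\Delta(k)\le k/3$ and $\Delta(k+1)\le2\Delta(k)$ for all large $k$. No learner succeeds in time $2^{O((k\Delta)^{1-\varepsilon})}\mathrm{poly}(n)$ on all clusterings with rows in $T_k(\Delta)$. The same holds for clusterings as in Theorem 1(b).*
2. *No learner succeeds in time $n^{O((\log n)^{1-\varepsilon})}$ on all clusterings with $k\le\log n$ and rows in $T_k(\lfloor k/3\rfloor)$.*
3. *Weighted Edge Clique Partition cannot be solved in time $2^{O(k^{2-\varepsilon})}\mathrm{poly}(n)$.*

The number two in Theorem 1(b) is the smallest possible. If every cluster has a private element, then the columns of $\mathbf A$ are just the distinct columns of $\mathbf G$ whose diagonal entry is $1$.

**Remark 3.** These are worst-case bounds, and they say nothing about the random ensembles of [2]. The instances also come with no promise of full column rank or of a unique factorization. We do not know whether the exponent $k\Delta$ persists under either promise.

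### 3.3 Sign Matrices with Prescribed Inner Products

A *pattern* is a binary matrix. A *signing* of a pattern replaces each $1$ by $+1$ or $-1$.

**Theorem 2.** *Let $t\ge2$ be a power of two and let $K\ge t$ be an integer. In time $\mathrm{poly}(K)$ one can construct a pattern with $t$ rows and $O(K+t\log^2t)$ columns with the following property. For every even symmetric $t\times t$ matrix $E$ with zero diagonal and $\|E\|\le K$, some signing $Z$ of the pattern satisfies $(ZZ^T)^\circ=E$.*

The pattern does not depend on $E$, which is what the reduction needs. A single entry of $E$ can be as large as $K-1$, so the number of columns is optimal up to a constant factor once $K\ge t\log^2t$.

The proof alternates two steps. Random columns first approximate $E$ up to an error of norm $O(t)$. An integer version of the fast Hadamard transform then removes the error between the two halves of the rows exactly. What remains lies inside the halves and has norm $O(t\log t)$, so we can recurse. The approximation step prevents the error from compounding across levels.

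### 3.4 Summary Table

Table 1 compares Corollary 2 with Proposition 1. Factors polynomial in $n$ are omitted.

| Regime | Lower bound under SH | Upper bound |
|---|---|---|
| $\Delta\ge\Delta_0$ fixed | $2^{k^{1-o(1)}}$ | $2^{O(k\log k)}$ |
| $\Delta=\lceil k^\theta\rceil$, $0<\theta<1$ rational | $2^{k^{1+\theta-o(1)}}$ | $2^{O(k^{1+\theta}\log k)}$ |
| $\Delta=\lfloor k/3\rfloor$ | $2^{k^{2-o(1)}}$ | $2^{O(k^2)}$ |
| $k\le\log n$, worst $\Delta$ | $n^{(\log n)^{1-o(1)}}$ | $n^{O(\log n)}$ |

*Table 1: Time needed to find a clustering consistent with the direct oracle.*

## Appendix A. Proof of Theorem 2

We use Hoeffding's inequality and three standard facts.

**(F1)** [21, Theorem 4.4.5] Let $X$ be an $a\times b$ matrix with independent mean-zero entries in $[-2,2]$. For $\lambda>0$, we have $\|X\|=O(\sqrt a+\sqrt b+\lambda)$ with probability at least $1-2e^{-\lambda^2}$. In particular, $\mathbb E\|X\|^2=O(a+b)$.

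**(F2)** [21, Theorem 4.7.1] Let $z\in\mathbb R^t$ have mean zero and covariance between $I/2$ and $2I$, and suppose $\mathbb Ee^{\langle\theta,z\rangle}\le e^{2\|\theta\|_2^2}$ for all $\theta$. If the $m\ge t$ columns of $Z$ are independent copies of $z$, then $\mathbb E\|ZZ^T-m\,\mathbb Ezz^T\|=O(\sqrt{mt})$.

**(F3)** [22, Theorem 5.5] A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\lambda^2/2}$.

### A.1 Approximate Correction

**Lemma 4. [Approximation]** *There is an absolute constant $c_0$ such that, for all integers $K\ge t$, there is an even number $m=m(t,K)\le16K$ with the following property. For every symmetric $t\times t$ matrix $E$ with zero diagonal and $\|E\|\le K$, some $Z\in\{\pm1\}^{t\times m}$ satisfies $\|E-(ZZ^T)^\circ\|\le c_0t$.*

*Proof.* We first describe one round, which uses $4K$ columns. Let
$$\Sigma=I+\sin\Big(\frac{\pi E}{8K}\Big),$$
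where the sine is applied entrywise. The operator norm is submultiplicative under entrywise products. The power series therefore gives $\|\Sigma-I\|\le\sinh(\pi/8)<1/2$, so $\Sigma$ is a correlation matrix.

Draw $g\sim\mathsf{Normal}(0,\Sigma)$ and let $z$ be its vector of signs. The identity $\mathbb Ez_iz_j=\frac2\pi\arcsin\Sigma_{ij}$ gives
$$\mathbb Ezz^T=I+\frac E{4K}.$$

To apply (F2), write $g=g'+g''$ with independent centered Gaussian vectors of covariances $\Sigma-I/2\preceq I$ and $I/2$. Given $g'$, the signs $z_i$ are independent with means $\mathrm{erf}(g_i')$. The function $f(g')=\sum_i\theta_i\,\mathrm{erf}(g'_i)$ has mean zero and Lipschitz constant at most $\frac2{\sqrt\pi}\|\theta\|_2$. Hoeffding's lemma and (F3) yield
$$\mathbb Ee^{\langle\theta,z\rangle}\le e^{\|\theta\|_2^2/2}\,\mathbb Ee^{f(g')}\le e^{2\|\theta\|_2^2}.$$
By (F2), some $Z\in\{\pm1\}^{t\times4K}$ satisfies
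$$\|E-(ZZ^T)^\circ\|=\|4KI+E-ZZ^T\|\le c_1\sqrt{Kt},$$
where $c_1\ge1$ is absolute.

Set $c_0=4c_1^2$ and round $K$ up to a power of two. As long as $K>c_0t$, a round leaves an error of norm at most $K/2$. We then repeat on this error with $K/2$ in place of $K$. The schedule depends only on $t$ and $K$, and the numbers of columns form a geometric series. Concatenating the matrices proves the lemma. ∎

### A.2 Exact Correction of One Block

**Lemma 5. [Exact Block]** *Let $b=2^r$ with $r\ge0$. There is an explicit $b\times m$ pattern, with $m=O(b\log2b)$ even, that has the following property. Every even $b\times b$ matrix $F$ with $\|F\|\le2c_0b$ equals $UV^T$, where $U\in\{\pm1\}^{b\times m}$, $\|U\|^2=O(b\log2b)$, and $V$ is a signing of the pattern with orthogonal rows.*

*Proof.* Index coordinates by $\{0,1\}^r$. Let $W_j$ be the $r$-fold Kronecker product with $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ in position $j$ and $I_2$ elsewhere. These matrices are symmetric, they commute, and $W_j^2=2I$. Put $H_0=I$ and $H_j=W_1\cdots W_j$. Then $H_j$ has entries in $\{0,\pm1\}$ and $H_j^2=2^jI$.

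Let $D$ be a diagonal matrix of independent uniform signs, and let $F_0=FD/2$. Each entry of $F_0H_r/b$ is a sum of independent signs whose coefficients have Euclidean norm at most $c_0$. By Hoeffding's inequality, its absolute value exceeds $2c_0\sqrt{r+1}$ with probability at most $2e^{-2(r+1)}<b^{-2}$. Fix $D$ so that no entry does.

*The transform.* We define integer matrices $F_1,\dots,F_r$ in turn. In each row of $F_{j-1}$, pair the entries whose column indices differ only in bit $j$. Mark the first position of every pair with odd sum.

Choose sign matrices $U_j'$ and $U_j''$ of norm $O(\sqrt b)$ that agree exactly at the marked positions. They exist by (F1), because if $U_j'$ is uniformly random then so is $U_j''$. The matrix $P_j=(U_j'+U_j'')/2$ is $\pm1$ at the marked positions and zero elsewhere. Every pair in $F_{j-1}-P_j$ thus has even sum and even difference, so
$$F_j=\tfrac12(F_{j-1}-P_j)W_j$$
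is an integer matrix. Since $F_{j-1}=F_jW_j+P_j$, we obtain
$$F=(2F_r)H_rD+\sum_{j=1}^r(U_j'+U_j'')H_{j-1}D.\tag{1}$$

*The last term.* Unrolling the recursion in the other direction gives
$$F_r=\frac{F_0H_r}b-\sum_{j=1}^r\frac{P_jW_j\cdots W_r}{2^{r-j+1}}.$$
The first term has norm at most $c_0\sqrt b$. The $j$th summand has entries in $[-1,1]$ and norm $O(\sqrt b\,2^{-(r-j+1)/2})$. Hence $\|F_r\|=O(\sqrt b)$, and the entries of $F_r$ have absolute value at most
$$R=\lceil2c_0\sqrt{r+1}\rceil+r.$$

For each entry $f$ of $F_r$ independently, arrange $R+f$ plus signs and $R-f$ minus signs in a uniformly random order. This writes $2F_r$ as a sum of $2R$ sign matrices. Each has independent entries and mean $F_r/R$, so by (F1) its expected squared norm is $O(b)$. Fix an outcome in which these squared norms sum to $O(Rb)$.

Now (1) reads $F=\sum_{a=1}^{2R+2r}U_aV_a^T$. Each $U_a$ is a sign matrix, and $V_a=DH_{j(a)}$ for an index $j(a)$ that does not depend on $F$. Let $U$ and $V$ be the concatenations of these matrices. Then $\|U\|^2\le\sum_a\|U_a\|^2=O(b\log2b)$. The support of $V$ is fixed, and $VV^T=\sum_a2^{j(a)}I$. ∎

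### A.3 The Recursion

We construct the pattern by induction on $t$, using no columns when $t=1$. Let $t=2b$.

Apply Lemma 4 to obtain a sign matrix $Z_0$. It has an even number of columns, so $E_1=E-(Z_0Z_0^T)^\circ$ is even. Moreover, $\|E_1\|\le2c_0b$.

Apply Lemma 5 to the upper right $b\times b$ block of $E_1$, and let $Z_1=\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$. The matrix $UU^T$ is even and $(VV^T)^\circ=0$. Therefore $E_2=E_1-(Z_1Z_1^T)^\circ$ is even and block diagonal. Its norm is at most an integer $K'=O(t\log t)$ that depends only on $t$, and we may take $K'\ge b$.

Realize the two diagonal blocks of $E_2$ with two copies of the pattern for $(b,K')$, placed on new and disjoint sets of columns. None of the supports used depends on $E$. The total number of columns $\mu(t,K)$ satisfies
$$\mu(t,K)\le O(K+t\log t)+2\mu(t/2,K').$$
Each level below the first contributes $O(t\log t)$ columns in total. Hence $\mu(t,K)=O(K+t\log^2t)$. ∎

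## Appendix B. Proof of Theorem 1

We put the formula in a regular form, encode it as a signing problem, and then turn signs into clusters.

### B.1 Tiled Formulas

A *$t$-tiled formula* is built on a simple graph of maximum degree at most four, as follows.

- Every node has $t$ *lines*. The *ports* of a node are the lines of its neighbors.
- There is one variable $x_{\ell p}=x_{p\ell}\in\{\pm1\}$ for every pair of lines $\ell,p$ at adjacent nodes.
- The ports of each node are partitioned into *slots* of size at most four.
- For each line $\ell$ and each slot $S$ of the same node, some values of the tuple $(x_{\ell p})_{p\in S}$ are *forbidden*.

The formula is satisfiable if some assignment avoids all forbidden values. All lines of a node use the same slots, but their forbidden values may differ.

**Lemma 6. [Tiling]** *Let $t$ be a power of two and let $2^d\ge\max\{16M,4t^2\}$. A 3-CNF formula with $M$ clauses can be converted, in time $\mathrm{poly}(2^d)$, into an equisatisfiable $t$-tiled formula with $O(d2^d/t^2)$ nodes.*

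*Proof.* Replace each occurrence of a variable by a new copy, and tie the copies of each variable together with a cycle of implications. There are now at most $3M$ variables and $4M$ clauses, and each variable occurs at most three times.

*Routing.* Write a word $w\in\{0,1\}^d$ as $(g,i,j)$, where $i$ and $j$ have $\log t$ bits each. Then $g$ has at least two bits. A *cell* is a set of four words that differ only in the first two bits of $g$, so there are at least $4M$ cells.

Assign distinct cells to the variables and, separately, distinct cells to the clauses. For each occurrence, reserve its own word in the variable's cell and its own word in the clause's cell. Let $\pi$ be a permutation of $\{0,1\}^d$ that sends the first word to the second, for every occurrence.

By Beneš's theorem [10], we can compute in time $\mathrm{poly}(2^d)$ a decomposition $\pi=\pi_{2d-1}\circ\cdots\circ\pi_1$ in which each permutation $\pi_h$ alters at most one fixed coordinate $a_h$. Introduce variables $z_h(w)$ for $0\le h\le2d-1$, with these constraints:

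- Stage $0$: $z_0$ is constant on each cell.
- Stage $h$, for $1\le h\le2d-1$: $z_h(\pi_h(w))=z_{h-1}(w)$ for all $w$.
- Stage $2d$: each clause is satisfied by the values of $z_{2d-1}$ at its reserved words.

This system is equisatisfiable with the formula.

*Nodes.* Call the $t\times t$ array $z_h(g,\cdot,\cdot)$ the *tile* $(h,g)$. Within each stage, group the tiles as follows.

- In stages $0$ and $2d$, group four tiles that differ in the first two bits of $g$.
- If $a_h$ is a bit of $g$, group $(h-1,g)$, $(h-1,g')$, $(h,g)$ and $(h,g')$, where $g'$ is $g$ with that bit flipped.
- If $a_h$ is a bit of $i$ or $j$, group $(h-1,g)$ and $(h,g)$.

Each group becomes a node with private copies of its tiles. Its lines are indexed by $j$ if $a_h$ is a bit of $i$, and by $i$ in all other cases. Every constraint then involves just one value of the line index.

Each tile has copies at exactly two nodes. Join these nodes by a path with one or two new inner nodes, chosen so that the line indices alternate between $i$ and $j$ along the path. Every edge of the path carries a copy of the tile: entry $(i,j)$ is the variable shared by line $i$ at one end and line $j$ at the other. The first and last edges carry the two private copies. Each inner node requires the copies on its two edges to agree, using slots of size two.

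At an original node, the ports correspond to pairs consisting of a tile and a value of the other index. If $a_h$ is a bit of $i$ or $j$, a slot consists of both tiles at two index values differing in that bit. Otherwise, a slot consists of all four tiles at one index value. In either case, every constraint concerns one line and one slot, and can be expressed by forbidden values.

The graph is simple and has maximum degree at most four. There are $2d\cdot2^d/t^2$ tiles, and at most four nodes per tile. ∎

### B.2 From Tiled Formulas to Signings

A *signing instance* is a pattern in which every pair of distinct rows carries one of two requirements: the rows must be *orthogonal*, or they must *agree* on their common support. A solution is a signing that meets all the requirements.

**Lemma 7. [Signing]** *A $t$-tiled formula with $\nu$ nodes, where $t$ is a power of two, can be converted in polynomial time into a signing instance that has a solution if and only if the formula is satisfiable. Put $\kappa=1$ if $t=1$, and $\kappa=t\log^2t+\log\nu$ otherwise. The instance has $O(\nu t)$ rows and $O(\nu\kappa)$ columns. Every row has a nonempty support of size $O(\kappa)$. Rows required to be orthogonal have a common support of even size.*

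*Proof.* We describe the instance and then prove the two implications.

*Columns.* Each node $\alpha$ owns a *block* of columns, consisting of the following.

- Each port has two *share columns*. A slot $S$ thus has $q=2|S|\le8$ share columns. A vector in $\{\pm1\}^q$ *encodes* the tuple obtained by multiplying the two signs of each port.
- Each slot $S$ has $q$ *slack columns* for every $\sigma\in\{\pm1\}^q$.
- Each share column and each slack column has a *twin* column.

Every slot accounts for $O(1)$ columns, so a block has $O(t)$ columns. If $t\ge2$, the node also owns *correction columns*, outside its block. These carry the pattern of Theorem 2 with $K=\lceil C(t+\log\nu)\rceil$, for a large absolute constant $C$.

*Rows.* Node $\alpha$ has three kinds of *check rows*.

- The block check is supported on the entire block.
- A twin check is supported on one column and its twin.
- For each $(S,\sigma)$, a slot check is supported on the $q$ slack columns of $(S,\sigma)$ and on $q$ further columns. The $a$th of these is the $a$th share column of $S$ if $\sigma_a=1$, and its twin if $\sigma_a=-1$.

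Each line $\ell$ of $\alpha$ is also a row. Its support consists of:

- all share columns of $\alpha$, and their twins;
- for each $(S,\sigma)$, the first $q-2$ slack columns if $\sigma$ encodes a value forbidden for $\ell$, and all $q$ otherwise, together with their twins;
- in the block of each neighbor of $\alpha$, the two share columns of the port $\ell$, where we call its entries *probes*;
- its own row of the correction pattern of $\alpha$.

*Requirements.* Any two distinct lines must be orthogonal. A line must be orthogonal to every check of its own node. All other pairs must agree.

Lines at distinct nonadjacent nodes have disjoint supports. Lines $\ell,p$ at adjacent nodes have four common columns: the share columns of port $p$ at the node of $\ell$, and those of port $\ell$ at the node of $p$. Two lines of one node overlap in twin pairs and in correction columns. The latter overlap is even, because the correction pattern realizes $E=0$. A line meets a check of its own node in twin pairs, or in $2q$ or $2q-2$ columns. This proves the parity claim, and the size bounds follow from the construction.

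*A solution gives a satisfying assignment.* Negating a column preserves all requirements, so we may assume that each block check is $+1$ on its block. The agreement requirements then force all checks and all probes to be $+1$. The twin checks force each line to have opposite entries on twin columns of its own block.

Let $\ell,p$ be lines at adjacent nodes. Let $y_1,y_2$ be the entries of $\ell$ on the share columns of port $p$ in its own block, and define $y_1',y_2'$ symmetrically for $p$. Orthogonality says
$$(y_1+y_2)+(y_1'+y_2')=0.$$
Hence $|y_1+y_2|=|y_1'+y_2'|$, which means $y_1y_2=y_1'y_2'$. Define $x_{\ell p}$ to be this common product.

Let $y\in\{\pm1\}^q$ list the entries of $\ell$ on the share columns of a slot $S$ of its node. The slot check for $\sigma=y$ forces the corresponding slack entries of $\ell$ to sum to $-q$. So $\ell$ has $q$ such entries, and $y$ does not encode a forbidden value.

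*A satisfying assignment gives a solution.* Set all checks and probes to $+1$. For each variable $x=x_{\ell p}$, draw an independent uniform sign $\xi$. Give one of its two lines the shares $(\xi,\xi x)$ and the other the shares $(-\xi,-\xi x)$. Lines at different nodes are now orthogonal.

Fix a line and a slot of its node, with share vector $y$. For each $\sigma$, the number $\langle\sigma,y\rangle$ is even and has absolute value at most $q$. If $\sigma$ encodes a forbidden value, then so does $-\sigma$. In that case $y\ne\pm\sigma$, and so $|\langle\sigma,y\rangle|\le q-2$. In both cases, the available slack entries can be chosen to sum to $-\langle\sigma,y\rangle$. Choose them uniformly subject to this condition, with fresh randomness each time. Give twin columns the opposite entries. Each line is now orthogonal to all checks of its node.

It remains to treat two lines of the same node $\alpha$. Let $X_\alpha$ be the matrix of their entries on the block of $\alpha$. Every entry has mean zero. Indeed, negating the signs $\xi$ of a slot negates $y$, and also negates the conditional law of the slack entries.

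Entries of $X_\alpha$ that belong to different pairs (line, slot) are independent, since they involve different variables. Split the columns of $X_\alpha$ into $O(1)$ submatrices, each with at most one column per slot. Every submatrix has independent mean-zero entries and at most $4t$ columns. Apply (F1) with $\lambda=O(\sqrt{\log2\nu})$, and take a union bound over all submatrices and nodes. For some outcome,
$$\|X_\alpha\|^2=O(t+\log\nu)\qquad\text{for every }\alpha.$$

Twin columns contribute equally to $X_\alpha X_\alpha^T$, so this matrix is even. If $t\ge2$ and $C$ is large enough, Theorem 2 gives a signing $Z_\alpha$ of the correction columns with
$$(Z_\alpha Z_\alpha^T)^\circ=-(X_\alpha X_\alpha^T)^\circ.$$
This makes the lines of $\alpha$ orthogonal and affects no other pair of rows. If $t=1$, there is nothing to correct. ∎

### B.3 From Signings to Clusters

Suppose the instance of Lemma 7 has $N$ columns. Create one element for each row and one *control* element for each column. Define a symmetric matrix $\mathbf G'$ on these elements as follows.

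- On the controls, $\mathbf G'$ equals $2I$.
- Between a row and a control, the entry is $1$ if the row's support contains that column, and $0$ otherwise.
- Between two rows with $s$ common columns, the entry is $s/2$ if they must be orthogonal and $s$ if they must agree.
- The diagonal entry of a row is the size of its support.

We claim that $\mathbf G'$ has a factorization with $2N$ columns if and only if the signing instance has a solution.

Given a solution, create two clusters for each column, labeled $+$ and $-$. The control of that column joins both, and each row joins the one matching its sign there, if it has one. Two rows then share one cluster for each common column on which they have the same sign, as required.

Conversely, in any factorization the $N$ controls occupy disjoint pairs of clusters, and these exhaust all $2N$ clusters. Label each pair $+$ and $-$ arbitrarily. A row joins exactly one cluster of the pair if the column is in its support, and neither otherwise. This defines a signing. The entries of $\mathbf G'$ between rows say that it meets all requirements.

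For any $k'\ge2N$, we can raise the number of clusters to $k'$ by appending an identity block of order $k'-2N$. Each new element occupies a cluster of its own, so the equivalence is preserved.

### B.4 Equal Row Weights

**Lemma 8. [Padding]** *Let $\Delta\ge3$, and let $\mathbf G'$ be a symmetric nonnegative integer matrix with diagonal entries at most $\Delta$. By adding $\Delta+3$ elements, one can construct a matrix $\mathbf G$ whose diagonal entries all equal $\Delta$, and which has a factorization with $k'+2\Delta+1$ columns if and only if $\mathbf G'$ has one with $k'$ columns.*

*Proof.* Identify each element with its set of clusters. Take disjoint sets of new clusters $\mathcal C=\{1,\dots,\Delta+1\}$ and $\mathcal D$, with $|\mathcal D|=\Delta$. An old element $x$ joins the first $\Delta-\mathbf G'_{xx}$ clusters of $\mathcal C$.

Add the elements $f_a=\mathcal C\setminus\{a\}$ for $a\in\mathcal C$. Add two more elements $u$ and $v$, each consisting of cluster $1$ and all but one cluster of $\mathcal D$, with $u\ne v$. Let $W$ be the matrix of all these new memberships. Set $\mathbf G=\mathbf G'+WW^T$, with $\mathbf G'$ extended by zeros. Appending $W$ turns a factorization of $\mathbf G'$ into one of $\mathbf G$.

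Conversely, take a factorization of $\mathbf G$. The $f_a$ are sets of size $\Delta$ that meet pairwise in $\Delta-1$ clusters. Each $f_a$ with $a\ge3$ either contains $f_1\cap f_2$ or is contained in $f_1\cup f_2$. Sets of different kinds would meet in only $\Delta-2$ clusters, so all are of the same kind.

Suppose that all contain $f_1\cap f_2$. The element $u$ is disjoint from $f_1$ and meets every other $f_a$. It therefore consists of the $\Delta$ clusters $f_a\setminus f_1$ for $a\ge2$. The same holds for $v$, which contradicts $\mathbf G_{uv}=\Delta-1$.

So the $f_a$ are all the $\Delta$-subsets of a set of $\Delta+1$ clusters, which we may label as $\mathcal C$. Their incidence matrix on $\mathcal C$ is invertible. Inner products with them thus force the memberships of every element in $\mathcal C$ to be those of $W$.

Outside $\mathcal C$, the elements $u$ and $v$ have $\Delta-1$ clusters each and share $\Delta-2$, so together they occupy $\Delta$ clusters. Old elements avoid these, because $\mathcal C$ already accounts for their inner products with $u$ and $v$. The remaining $k'$ columns give a factorization of $\mathbf G'$. ∎

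### B.5 Choice of Parameters

Put $L=\log k$. Let $\gamma>0$ be a small absolute constant, and set $c=\gamma^2$. Let $M\le ck\Delta/L^6$ be the number of clauses of $\varphi$.

Let $t$ be the largest power of two not exceeding $\max\{1,\gamma\Delta/L^3\}$, so that $t\ge\gamma\Delta/(2L^3)$. Let $2^d$ be the least power of two that is at least $\max\{16M,4t^2\}$. Then $d=O(L)$, and Lemma 6 gives a tiled formula with
$$\nu=O\big(L(M/t^2+1)\big)$$
nodes. In Lemma 7 we have $\kappa=O(tL^2)$. Section B.3 therefore uses
$$2N=O(\nu\kappa)=O\Big(\frac{L^3M}t+L^3t\Big)=O(\gamma k+L^3)$$
clusters and $O(k)$ elements. The diagonal entries are $O(1)$ if $t=1$, and $O(tL^2)=O(\gamma\Delta)$ otherwise.

Choose $\gamma$ small and then $\Delta_0$ large. Since $k\ge3\Delta$, this ensures that all diagonal entries are at most $\Delta$ and that
$$2N\le k/4\le k-2\Delta-1.$$

For part (b), take $k'=k$ in Section B.3. Every cluster then contains a control or an appended element, and these lie in at most two clusters. For part (a), take $k'=k-2\Delta-1$ and apply Lemma 8.

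Randomness was used only to prove that certain signings exist. The construction of $\mathbf G$ itself is deterministic and takes time $\mathrm{poly}(k)$. ∎

## Appendix C. Proof of Corollary 2

*Part 1.* Given a formula with $M$ clauses, where $M$ is large, take the least $k$ with $ck\Delta(k)/\log^6k\ge M$. By minimality and the growth condition, $k\Delta(k)=O(M\log^6M)$. Construct $\mathbf G$ by Theorem 1(a) or 1(b), and run the supposed learner, answering its queries from $\mathbf G$. Stop it when its time bound expires, and accept exactly when it has produced a factorization. This decides satisfiability in time $2^{O(M^{1-\varepsilon/2})}$, contradicting SH.

*Part 2.* Use Theorem 1(a) with $\Delta=\lfloor k/3\rfloor$, and duplicate one element until $n=2^k$. This preserves the existence of a factorization and takes time $2^{O(k)}$. The supposed learner runs in time $2^{O(k^{2-\varepsilon})}$. Since $k^2=O(M\log^6M)$, SH fails as before.

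*Part 3.* Weighted Edge Clique Partition asks for a binary matrix with at most a given number of columns and prescribed inner products between *distinct* rows [6, Lemma 5]. Take the matrix $\mathbf G'$ of Section B.3, with the parameters for $\Delta=\lfloor k/3\rfloor$. Duplicate every control, discard the diagonal, and allow $2N\le k$ columns.

Each control shares two clusters with its duplicate and none with any other control. These pairs again exhaust all clusters, so the argument of Section B.3 applies unchanged. An algorithm with the stated running time would thus decide satisfiability in time $2^{O(k^{2-\varepsilon})}$ with $k^2=O(M\log^6M)$, contradicting SH. ∎
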